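# Cross-validation locates a hidden split in Gaussian functional data at rate 1/n

Claude

*Autonomous unpublished manuscript*

**Abstract**

A scalar response follows one of two unknown regression operators, according to the side of an unknown hyperplane on which a functional covariate falls. The hyperplane and a common bandwidth are chosen by leave-one-out cross-validation of kernel estimates computed within each side. We prove that this locates the hyperplane at the rate $1/n$, although the kernel estimates may converge only logarithmically.

The covariate is an infinite-dimensional Gaussian variable, up to a density bounded above and below, whose small ball exponent is at most polynomial. The errors are sub-Gaussian. The operators are bounded, uniformly continuous, and different somewhere on the hyperplane. The direction of the hyperplane ranges over a finite-dimensional space if the norm is Hilbertian, and is known otherwise. The bandwidths satisfy mild range conditions, which allow geometric grids when the operators are Hölder.

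If also the errors have a bounded density and the operators differ everywhere on the hyperplane, then with probability tending to one cross-validation divides the sample exactly as least squares would with both operators known.

Key Words: Functional data; Cross-validation; Hidden structure detection; Gaussian small balls; Threshold regression.

## 1 INTRODUCTION

Consider the nonparametric model

$$Y=r(X)+\epsilon,\qquad \mathbb E(\epsilon\mid X)=0,$$

where $X$ is a random curve (Ferraty and Vieu 2006). To reveal subsamples that follow different models, Ferraty, Martínez-Calvo and Vieu (n.d.), hereafter FMV, split the data by a structural function and select the split by cross-validation. Following Härdle and Marron (1985), they study whether the selected estimate has asymptotically minimal mean squared error. This leaves open whether the selected split is the true one. Moreover, their assumptions require a gap between the groups, a compact support, and small ball probabilities of the same order at all centres. Ordinary thresholds and Gaussian curves are both excluded.

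There are two reasons to doubt that the split can be found accurately. First, minimax rates for regression on Gaussian curves are slower than every power of $n$ (Mas 2012). Moving one observation across the boundary thus changes the criterion by far less than the estimation error it contains. Second, Stone's (1977) bound on the total weight that one observation receives is unavailable in infinite dimension (Györfi et al. 2026). Gaussian ball averages can even fail to recover bounded functions (Preiss et al. 2021).

We show that, for splits along hyperplanes, cross-validation nevertheless finds the boundary at the rate $1/n$. Near the true split, its profile is asymptotically that of the criterion one would use if both operators were known.

With scalar or vector covariates, the rate $1/n$ for a jump is classical. See Chan (1993) for parametric regimes and the compound Poisson limit, Loader (1996) and Gijbels et al. (1999) for smooth curves, and Yu and Phillips (2018) for additional covariates. Henderson et al. (2017) estimate a threshold by least squares with kernel fits, and are closest to us in method. These works concern finite-dimensional designs. For functional data, Goia and Vieu (2015) study a different structural change, within a single-index model. We know of no earlier localization rate with fully nonparametric functional regimes.

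The proof rests on two facts. Seen through the structural function, Gaussian balls with typical centres all have comparable shapes, even when their probabilities are very different. As a consequence, the total weight received by a curve near the boundary is bounded in mean. A weak-type maximal inequality then needs nothing more. The use of Gaussian concentration for randomly centred balls is due to Dereich and Lifshits (2005). Here it is applied to ratios of sections of one ball.

Section 2 describes the method and Section 3 the setting. Section 4 gives the mean squared cost of a wrong split. Section 5 contains the main results, and the last two sections contain the proofs.

## 2 THE METHODOLOGY

### 2.1 Kernel estimates within groups

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)$, with $X$ in a separable Banach space $(\mathcal X,\|\cdot\|)$. The structural function is a continuous linear map $\Psi$ from $\mathcal X$ onto $\mathbb R^p$. For $\upsilon=(\theta,t)$ in a compact set $\Upsilon\subset S^{p-1}\times\mathbb R$, put

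$$A_1^\upsilon=\{x:\theta\cdot\Psi x\le t\},\qquad A_2^\upsilon=\mathcal X\setminus A_1^\upsilon ,$$

and let $A^\upsilon(x)$ be the one that contains $x$. The model is

$$r=r_1\ \text{ on }A_1^{\upsilon_0},\qquad r=r_2\ \text{ on }A_2^{\upsilon_0},$$

with $\upsilon_0=(\theta_0,t_0)\in\Upsilon$, $r_1$ and $r_2$ all unknown. With the convention $0/0=0$, the estimate is

$$\hat r^{\upsilon}_h(x)=\frac{\sum_iY_iK(\|X_i-x\|/h)\,\mathbb I_{\{X_i\in A^\upsilon(x)\}}}{\sum_iK(\|X_i-x\|/h)\,\mathbb I_{\{X_i\in A^\upsilon(x)\}}}.\tag{2.1}$$

The symbol $\upsilon=\infty$ stands for no split: $A^\infty(x)=\mathcal X$ and $|\infty-\upsilon_0|=\infty$.

**Remark 2.1.** FMV give each group its own bandwidth and restrict only the numerators to the groups. We use one bandwidth and restrict the denominator too. Without a gap between the groups, some such change is needed. Indeed, take a threshold $t_0$, with $Y=0$ below it and $Y$ Bernoulli above it. The criterion of FMV then has the same value at $t_0$ as at every smaller threshold. Splits that depend on $Y$, and separate bandwidths, are not treated here.

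### 2.2 A special case

For $p=1$ and $\Upsilon=\{1\}\times[t_-,t_+]$, the split is a threshold on $\Psi X$. For instance, $X$ may be a Brownian motion with the supremum norm, and $\Psi X$ its integral or its final value.

### 2.3 The cross-validation criterion

Let $\hat r_h^{\upsilon,(-j)}$ be (2.1) computed without the $j$th observation. The pair $(\upsilon_{\rm CV},h_{\rm CV})$ minimizes

$$\mathrm{CV}(\upsilon,h)=\frac1n\sum_{j=1}^n\big(Y_j-\hat r_h^{\upsilon,(-j)}(X_j)\big)^2$$

over $\Upsilon\times H_n$, where $H_n$ is a finite set of bandwidths.

## 3 SOME NOTATIONS

### 3.1 The general setting

Let $\mu$ be the law of $X$, let $B(x,h)$ be the closed ball, and put $\varphi_x(h)=\mu(B(x,h))$. Write $\Delta=r_2-r_1$, and let $\omega=\omega(h)$ be the larger of the moduli of continuity of $r_1$ and $r_2$. Put

$$\eta=\eta_n(h)=\mathbb E\min\Big\{1,\frac1{n\varphi_X(h)}\Big\},\qquad \varrho=\varrho_n(h)=h+\omega(h)+\eta_n(h).$$

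Thus $\omega$ controls the bias within a group, and $\eta$ controls the variance. Let $N_j(A)$ count the $i\ne j$ with $X_i\in B(X_j,h)\cap A$. Positive constants $c$ and $C$ may change from line to line. They never depend on $n$, $h$ or $\upsilon$.

### 3.2 The Gaussian scenario

(H.1) $\mathcal X$ is infinite-dimensional and is the support of a centred Gaussian measure $\gamma$. The law $\mu$ has a density with $c\le d\mu/d\gamma\le C$.

(H.2) For some $\alpha>0$ and all small $h$, $-\log\gamma(B(0,h))\le Ch^{-\alpha}$.

(H.3) Either $p=1$ or $\mathcal X$ is a Hilbert space.

(H.4) The operators $r_1,r_2$ are bounded and uniformly continuous on $\mathcal X$, and $\mathbb P(|\epsilon|\ge u\mid X)\le2e^{-cu^2}$ for all $u>0$.

(H.5) $K$ is positive and Lipschitz on $[0,1]$, and zero elsewhere.

Condition (H.2) holds, for example, for all fractional Brownian motions in the supremum and $L^2$ norms (Li and Shao 2001). The presence of a structure is expressed by

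(H.6) $\Delta(x_0)\ne0$ for some $x_0$ with $\theta_0\cdot\Psi x_0=t_0$, and $-\upsilon_0\notin\Upsilon$.

The last requirement only fixes the labels of the groups.

## 4 MEAN SQUARE BEHAVIOUR OF THE KERNEL ESTIMATE

Define $\mathrm{MISE}(\upsilon,h)=\mathbb E\big(\hat r_h^{\upsilon,(-1)}(X_1)-r(X_1)\big)^2$, so that $\mathbb E\,\mathrm{CV}=\mathrm{MISE}+\mathbb E\epsilon^2$.

**Theorem 4.1.** *Assume (H.1)–(H.5). There is a scale $\tau=\tau(h)$, with $ch^{1+\alpha}\le\tau\le Ch$, such that the following holds for all $\upsilon\in\Upsilon\cup\{\infty\}$ when $\varrho$ is small enough.*

*(i) Under (H.6),*
$$c\min\{|\upsilon-\upsilon_0|,\tau\}\le \mathrm{MISE}(\upsilon,h)-\mathrm{MISE}(\upsilon_0,h)\le C\min\{|\upsilon-\upsilon_0|,\tau\}.$$

*(ii) If $r_1=r_2$, then $|\mathrm{MISE}(\upsilon,h)-\mathrm{MISE}(\upsilon_0,h)|\le C\varrho^c\tau$.*

So under (H.6) the true split is the exact minimizer, even when $\mathrm{MISE}(\upsilon_0,h)$ is much larger than $\tau$.

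## 5 ASYMPTOTIC STUDY OF THE CV CRITERION

### 5.1 Introduction

The benchmark is an oracle who knows $r_1$ and $r_2$ and minimizes over $\Upsilon$

$$\mathrm{LS}(\upsilon)=\sum_{s=1}^2\ \sum_{j:\,X_j\in A_s^\upsilon}\big(Y_j-r_s(X_j)\big)^2 .$$

This sum is not divided by $n$, so one misplaced observation typically changes it by an amount of order one.

### 5.2 Technical assumptions

(H.7) For some $a>0$, $\max H_n\le(\log n)^{-a}$.

(H.8) For every $b>0$, $\sum_{h\in H_n}\varrho_n(h)^b\to0$.

For a single bandwidth satisfying (H.7), condition (H.8) says only that $n\varphi_X(h)\to\infty$ in probability. No rate is then imposed on $\omega$.

For Hölder operators, fix $q\in(0,1)$ and $\beta>0$. One may take for $H_n$ all the $h=q^k\le(\log n)^{-a}$ with $\eta_n(h)\le h^\beta$. This set is eventually nonempty when $a<1/(\alpha+\beta)$. Indeed, Markov's inequality and (F3) below give $\eta_n(h)\le n^{-1/2}+Ch^{-\alpha}/\log n$.

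### 5.3 Oracle recovery of the structure

**Theorem 5.1.** *Under (H.1)–(H.8),*

$$n\,|\upsilon_{\rm CV}-\upsilon_0|=O_P(1)\qquad\text{and}\qquad \mathrm{LS}(\upsilon_{\rm CV})-\min_\Upsilon \mathrm{LS}\xrightarrow{P}0 .$$

*Suppose also that $\epsilon$ has a uniformly bounded conditional density given $X$, and that $\Delta$ vanishes nowhere on $\{\theta_0\cdot\Psi x=t_0\}$. Then, with probability tending to one, $\upsilon_{\rm CV}$ and every minimizer of $\mathrm{LS}$ divide $X_1,\dots,X_n$ into the same two groups.*

*These conclusions hold uniformly over all $h\in H_n$ and all minimizers of $\mathrm{CV}(\cdot,h)$.*

No method can improve on this rate uniformly in $\upsilon_0$. With probability bounded away from zero, no observation falls between two boundaries at distance $1/n$.

### 5.4 Additional asymptotics

In the setting of Section 2.2, let $t_{\rm CV}$ be the smallest threshold that minimizes $\mathrm{CV}(\cdot,h_{\rm CV})$.

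**Theorem 5.2.** *In that setting, assume all the hypotheses of Theorem 5.1. Assume also that $t_-<t_0<t_+$, that $d\mu/d\gamma$ is continuous, and that $\epsilon$ is independent of $X$. Then $n(t_{\rm CV}-t_0)$ converges in law to the smallest minimizer of a right-continuous two-sided compound Poisson process.*

*The intensity of this process is the density of $\Psi X$ at $t_0$. Moving away from zero, its jumps are distributed as $\Delta(X^0)^2+2\epsilon\Delta(X^0)$ on the right and $\Delta(X^0)^2-2\epsilon\Delta(X^0)$ on the left. Here $X^0$ is independent of $\epsilon$ and has the law of $X$ given $\Psi X=t_0$.*

The criterion also tells whether a structure is present. Fix any $\upsilon_1\in\Upsilon$ and put

$$\hat\tau(h)=\frac1n\sum_j\frac{N_j(\mathcal X\setminus A^{\upsilon_1}(X_j))}{N_j(\mathcal X)},\qquad G_n=\frac{\mathrm{CV}(\infty,h_{\rm CV})-\mathrm{CV}(\upsilon_{\rm CV},h_{\rm CV})}{\hat\tau(h_{\rm CV})}.$$

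**Theorem 5.3.** *Assume (H.1)–(H.5), (H.7) and (H.8). With probability tending to one, $G_n\ge c$ if (H.6) holds, and $|G_n|\le C\max_{H_n}\varrho^c$ if $r_1=r_2$.*

For Hölder operators and the grid of Section 5.2, the rule $G_n>1/\log\log n$ therefore decides consistently between these two cases.

## 6 PROOFS OF RESULTS OF SECTION 4

### 6.1 Coordinates and elementary bounds

Rescale $Y$ so that $|r_s|\le1$. After a linear change of coordinates, $\Psi X$ is standard normal under $\gamma$, with density $g$. Define $\Lambda w=\int x\,(w\cdot\Psi x)\,\gamma(dx)$ and write

$$x=\Lambda w+z,\qquad w=\Psi x,\quad z\in\ker\Psi .$$

Under $\gamma$, $w$ and $z$ are independent. The law $\gamma^\perp$ of $z$ is Gaussian with support $\ker\Psi$. We identify subsets of $\mathbb R^p$ with their preimages under $\Psi$.

**Shape of a ball.** Put

$$k_z(d)=\gamma^\perp\{z':\|\Lambda d+z'-z\|\le h\},\qquad \lambda(z)=\int_{\mathbb R^p} k_z,\qquad \bar k_z=k_z/\lambda(z).$$

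Let $D_z$ have density $\bar k_z$, and let $\mu_x(A)=\mu(B(x,h)\cap A)$. Since $|D_z|\le Ch$, we have for $A\subset\mathbb R^p$

$$\kappa^{-1}\mu_x(A)\le g(w)\lambda(z)\,\mathbb P(w+D_z\in A)\le\kappa\,\mu_x(A),\qquad\kappa=Ce^{Ch|w|}.\tag{6.1}$$

Lemma 6.2 provides the scale $\tau$ and a function $L=L(z)\ge1$, with $\gamma^\perp(L>u)\le Ce^{-cu}$, such that

$$\bar k_z(d)\ge e^{-L}\tau^{-p}\ \text{ for }|d|\le\tau,\qquad \bar k_z\le e^{L}\tau^{-p},\qquad \mathbb E|D_z|\le L^2\tau.\tag{6.2}$$

Put $\nu(x)=\min\{1,\kappa e^L/(ng(w)\lambda(z))\}$. If $A$ contains a fixed fraction of the ball of radius $\tau$ around $w$, then $\min\{1,1/(n\mu_x(A))\}\le C\nu(x)$.

**Counts and weights.** Let $N(A)$ be the number of the $n-1$ training curves in $B(x,h)\cap A$. For $A\subset A'$, binomial calculations give

$$\mathbb E\frac{N(A)}{N(A')}=\mathbb P(N(A')>0)\frac{\mu_x(A)}{\mu_x(A')},\qquad \mathbb E\frac1{(1+N(A))^{2}}\le C\min\Big\{1,\frac1{n\mu_x(A)}\Big\}^2.\tag{6.3}$$

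To bound a product containing a factor $N(A)$, we write that factor as a sum of indicators and condition on the selected curve. This gives $n\mu_x(A)$ times an expectation over the other curves, to which (6.3) and the Cauchy–Schwarz inequality apply.

Let $W^P$ be the vector of normalized kernel weights at $x$ restricted to a set $P$, with $W^P=0$ if $N(P)=0$. Comparing both $W^P$ and $W^Q$ with $W^{P\cup Q}$ gives

$$\|W^P-W^Q\|_1\le C\frac{N(P\triangle Q)}{N(P\cup Q)}\le C\frac{N(S)}{N(S\cup Q)}\qquad\text{for every }S\supset P\triangle Q.\tag{6.4}$$

The second inequality also holds with $\mu_x$ in place of $N$.

**Strips.** For $\upsilon=(\theta,t)$, let $w^\parallel=w-(\theta\cdot w)\theta$ and

$$V^\upsilon(x)=\frac{|\theta\cdot w-t|}{1+|w^\parallel|},\qquad S^\upsilon_\delta=\{V^\upsilon\le\delta\},\qquad \pi^\upsilon_\delta(x)=\mathbb I_{S^\upsilon_\delta}(x)+\frac{\mu_x(S^\upsilon_\delta)}{\mu_x(S^\upsilon_\delta\cup A^\upsilon(x))}.$$

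On $A_1^\upsilon\triangle A_1^{\upsilon'}$ we have $|\theta\cdot w-t|\le|\upsilon-\upsilon'|(1+|w|)$. Hence, for a constant $C_0$,

$$A_1^\upsilon\triangle A_1^{\upsilon'}\subset S^\upsilon_{C_0|\upsilon-\upsilon'|}\qquad\text{when }|\upsilon-\upsilon'|\le\tfrac12.\tag{6.5}$$

Finally, put $\chi^\upsilon(x)=\mu_x(\mathcal X\setminus A^\upsilon(x))/\mu_x(\mathcal X)$.

### 6.2 Proof of Theorem 4.1

Fix $x$, and let $P=A^\upsilon(x)$, $Q=A^{\upsilon_0}(x)$ and $\delta=|\upsilon-\upsilon_0|$. For a training curve in $B(x,h)\cap A_s^{\upsilon_0}$,

$$Y_i-r(x)=\epsilon_i+\{r_s(X_i)-r_s(x)\}+\{r_s(x)-r(x)\}.$$

The middle term is at most $\omega$ in absolute value. The last is zero on $Q$ and equals $\pm\Delta(x)$ off $Q$.

Let $q$ be the total weight that $W^P$ puts off $Q$, and let $T=\|W^P-W^Q\|_1\ge q$. Average over the errors. The squared errors at $x$ for $\upsilon$ and for $\upsilon_0$ then differ by $\Delta(x)^2q^2$, up to a term bounded by

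$$CT\Big\{\omega+\frac1{1+N(P)}+\frac1{1+N(Q)}\Big\}.$$

This also holds when exactly one of the counts is zero, since then $T=1$. When both are zero the difference vanishes.

By (6.3) and (6.4), this term has mean at most $C\pi(\omega+\nu)$, where $\pi=\mu_x(P\triangle Q)/\mu_x(P\cup Q)$. Also $\mathbb Eq^2\le C\pi$. We always have $\pi\le\chi^\upsilon+\chi^{\upsilon_0}$, and $\pi\le\pi^{\upsilon_0}_{C_0\delta}$ if $\delta\le\tau$. Lemma 6.3 therefore gives

$$\mathrm{MISE}(\upsilon,h)-\mathrm{MISE}(\upsilon_0,h)=\mathbb E[\Delta(X)^2q^2]+O(\varrho^c\min\{\delta,\tau\}),\tag{6.6}$$

together with $\mathbb E[\Delta^2q^2]\le C\min\{\delta,\tau\}$. This proves (ii) and the upper bound in (i).

For the lower bound, write $x_0=\Lambda w_0+z_0$. We have $|\Delta|\ge c$ when $w$ and $z$ lie in fixed neighbourhoods of $w_0$ and $z_0$. Within the second neighbourhood, the set $\mathcal Z$ where $L\le C$ and $n\lambda\ge1$ has $\gamma^\perp$-measure at least $c$. Indeed $\varphi_x(h)\le C\lambda(z)$, so $\gamma^\perp(n\lambda<1)\le C\eta$.

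Let $O$ be a small disc around $w_0$ in the true hyperplane of $\mathbb R^p$ (a point of unit mass if $p=1$). Let $f(y)=\theta\cdot y-t$. By equivalence of norms on affine functions, both $\int_O|f|$ and $\sup_O|f|$ are comparable to the distance from $\upsilon$ to the line $\mathbb R\upsilon_0$. This distance is comparable to $\delta$, because $-\upsilon_0\notin\Upsilon$. So $|f|\ge c\delta$ on a part of $O$ of measure at least $c$.

Take $y$ in this part, say with $f(y)<0$; the other sign is symmetric. The points $w=y+u\theta_0$, $0<u<c\delta$, lie in $A_1^\upsilon\cap A_2^{\upsilon_0}$. In particular,

$$\int_{A_1^\upsilon\triangle A_1^{\upsilon_0}}\Delta^2\,d\mu\ge c\delta.\tag{6.7}$$

Suppose moreover that $u<\tau/2$. Then $P\setminus Q$ contains a fixed fraction of the ball of radius $\tau/2$ around $y$:

- If $\theta\cdot\theta_0\ge0$, it contains the points $y+d$ with $\theta\cdot d<0$ and $\theta_0\cdot d<0$.
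- Otherwise $\delta\ge\sqrt2$, so the whole ball lies in $P$ and half of it lies off $Q$. The same is true for $\upsilon=\infty$ and every $y\in O$.

For these $w$ and for $z\in\mathcal Z$, (6.1)–(6.3) give $\mathbb Eq\ge c$. Such $x$ have $\mu$-measure at least $c\min\{\delta,\tau\}$. Jensen's inequality and (6.6) finish the proof. ∎

### 6.3 Technical lemmas

We use three known facts about a centred Gaussian vector $\xi$ with law $\gamma'$.

(F1) The measure $\gamma'$ is log-concave (Borell 1974).

(F2) For $q\ge2$, $\|f(\xi)-\mathbb Ef(\xi)\|_q\le C\sqrt q\,\big\||\nabla f(\xi)|\big\|_q$, where $\nabla$ is the Cameron–Martin gradient (Pisier 1986).

(F3) If $\gamma'(B(0,\rho))\le\frac12$ and $q\ge1$, then $\|\log\gamma'(B(\xi,2\rho))\|_q\le C_q\{1-\log\gamma'(B(0,\rho))\}$ (Dereich and Lifshits 2005, Lemma 4.1).

From now on $\xi$ has law $\gamma^\perp$. Since $\|z\|\le C\|x\|$, (H.2) holds for $\gamma^\perp$ too. So the convex function $\Phi(\rho)=-\mathbb E\log\gamma^\perp(B(\xi,\rho))$ satisfies $\Phi(\rho)\le C\rho^{-\alpha}$ for small $\rho$. Put

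$$U(z,d)=-\log k_z(d),\qquad F_z(d)=U(z,d)-U(z,0),\qquad m(d)=\mathbb EF_\xi(d).$$

By (F1), $U$ is jointly convex, and $U(-z,-d)=U(z,d)$. Hence $m$ is even, convex and nonnegative.

Let $\Omega$ be the image under $\Psi$ of the open ball of radius $h$. Off $\overline\Omega$, $F_z$ and $m$ are infinite. For $d\in\Omega$, the set defining $k_z(d)$ contains a ball of $\ker\Psi$ centred at $z+v$, for a fixed Cameron–Martin vector $v$. By (F3) and the Cameron–Martin formula, $U(\xi,d)$ then has all moments.

#### 6.3.1 Formulation and proof of Lemma 6.1

The point of this lemma is that the probability of the ball does not enter the bound.

**Lemma 6.1.** *For $d\in\Omega$ and $u\ge2$,*
$$\mathbb P\big(|F_\xi(d)-m(d)|>\tfrac12m(d)+Cu\big)\le e^{-u}.$$
*Moreover, $\mathbb E\min\{F_\xi(d),F_\xi(-d)\}\ge m(d)-C\sqrt{m(d)}$.*

*Proof.* By the Cameron–Martin formula, $U(\cdot,d)$ is smooth along Cameron–Martin vectors $v$. With Jensen's inequality, the same formula gives

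$$U(z+v,d)\le U(z,d)+\langle\nabla U(z,d),v\rangle+\tfrac12|v|^2 .\tag{6.8}$$

Let $\zeta(z)=\frac12\{F_z(d)+F_z(-d)\}\ge0$ and $\vartheta(z)=\frac12\{F_z(d)-F_z(-d)\}$. Then $\mathbb E\zeta=m(d)$ and $\mathbb E\vartheta=0$. By (6.8) and the convexity of $U(\cdot,0)$,

$$0\le\zeta(z+v)\le\zeta(z)+\langle\nabla\zeta(z),v\rangle+\tfrac12|v|^2.$$

By joint convexity and (6.8),

$$0\le\tfrac12\{U(z+v,d)+U(z-v,-d)\}-U(z,0)\le\zeta(z)+\langle\nabla\vartheta(z),v\rangle+\tfrac12|v|^2 .$$

Minimizing over $v$ gives $|\nabla\zeta|^2\le2\zeta$ and $|\nabla\vartheta|^2\le2\zeta$.

By (F2), $\|\zeta\|_u\le m+C(u\|\zeta\|_u)^{1/2}$, so $\|\zeta\|_u\le C(m+u)$. Applying (F2) to $F=\zeta+\vartheta$ gives $\|F-m\|_u\le C(\sqrt{um}+u)$. Markov's inequality proves the first claim. The second follows because the minimum equals $\zeta-|\vartheta|$, and $\mathbb E|\vartheta|\le C\sqrt m$ by (F2). ∎

#### 6.3.2 Formulation and proof of Lemma 6.2

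**Lemma 6.2.** *Under (H.1)–(H.3), for small $h$ there are $\tau\in[ch^{1+\alpha},Ch]$ and $L\ge1$ satisfying (6.2) and $\gamma^\perp(L>u)\le Ce^{-cu}$.*

*Proof. The scale.* Let $2\sqrt p\,\tau$ be the supremum of the radii of the centred balls on which $m\le1$. Since $m(d)=\infty$ for $|d|>Ch$, we have $\tau\le Ch$. For $|d|\le ch$, convexity of $\Phi$ gives

$$m(d)\le\Phi(h-C|d|)-\Phi(h)\le C|d|h^{-1}\Phi(h/2).$$

Hence $\tau\ge ch^{1+\alpha}$. We claim that

$$m(d)\ge c|d|/\tau\qquad\text{for }|d|\ge C\tau.\tag{6.9}$$

There is a point $d_1$ with $|d_1|\le4\sqrt p\,\tau$ and $m(d_1)>1$. For $p=1$, evenness and convexity give (6.9).

In the Hilbert case, let $\psi(u)=\Phi(\sqrt{h^2-u^2})-\Phi(h)$, with $\psi(u)=\infty$ for $u\ge h$. The component of $\Lambda d$ orthogonal to $\ker\Psi$ has norm at least $c|d|$. The other component only shifts the centre of the ball, which cannot decrease $\mathbb EU$, by convexity and symmetry. So $m(d)\ge\psi(c|d|)$.

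On the other hand, if $\|y\|^2\le h^2-\|\Lambda d\|^2$, then one of $\|y\pm\Lambda d\|$ is at most $h$. Thus

$$k_z(d)+k_z(-d)\ge\gamma^\perp\Big(B\big(z,\sqrt{h^2-\|\Lambda d\|^2}\big)\Big).$$

By Lemma 6.1, $m(d)-C\sqrt{m(d)}\le\log2+\psi(\|\Lambda d\|)$ whenever the right side is finite. Taking for $d$ a large fixed multiple of $d_1$ shows that $\psi(C\tau)\ge1$. Therefore $m\ge1$ outside a ball of radius $C\tau$, and convexity gives (6.9).

*The shape.* Fix $u\ge2$. Put $\rho=\tau/(C_1u)$ and $R=C_2u\tau$, with $C_1$ and $C_2$ large. Choose a set $\mathcal N$ of at most $Cu^{2p}$ points off $\partial\Omega$ such that every point of $\{|d|\le R\}$ is within $\rho/2$ of $\mathcal N$. Include in it the $2p$ points at distance $\sqrt p\,\tau$ from the origin on the coordinate axes.

With probability at least $1-Cu^{2p}e^{-u}$, we have $|F-m|\le m/2+Cu$ on $\mathcal N\cap\Omega$. Work on this event. Convexity gives $F\le Cu$ on $\{|d|\le\tau\}$, and hence $F\le1$ on $\{|d|\le\rho\}$.

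For $|d|\le2R$, choose $d'\in\mathcal N$ within $\rho/2$ of $d/2$. Then $d'$ is the midpoint of $d$ and a point of norm at most $\rho$. So

$$F(d)\ge2F(d')-1\ge m(d')-Cu .$$

Hence $F\ge-Cu$ on $\{|d|\le2R\}$. By (6.9), also $F\ge1$ on $\{|d|=2R\}$, and so $F(d)\ge|d|/(2R)$ for $|d|\ge2R$.

It follows that $c\rho^p\le\int e^{-F}\le e^{Cu}\tau^p$. Since $\bar k_z=e^{-F}/\int e^{-F}$, the first two bounds in (6.2) hold with $L=Cu$. For the third,

$$\mathbb E|D_z|\le2uR+C\rho^{-p}\int_{|d|>2uR}|d|\,e^{-|d|/(2R)}\,\mathrm dd\le Cu^2\tau .$$

Take for $L(z)$ the smallest number, at least one, for which (6.2) holds. ∎

#### 6.3.3 Formulation and proof of Lemma 6.3

This lemma replaces Stone's bound. Let $\bar g(w)=e^{-|w|^2/8}$.

**Lemma 6.3.** *For $\upsilon\in\Upsilon$, $0<\delta\le1$ and every $z$,*
$$\int\pi^\upsilon_\delta\,\bar g\,dw\le CL\delta,\qquad\int\chi^\upsilon\,\bar g\,dw\le CL^2\tau .\tag{6.10}$$
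*Consequently $\int\pi^\upsilon_\delta\,d\mu\le C\delta$ and $\int\pi^\upsilon_\delta\,(\omega+\nu^{1/2})\,d\mu\le C\varrho^c\delta$. The same two bounds hold for $\chi^\upsilon$, with $\tau$ in place of $\delta$.*

*Proof.* Fix $w^\parallel$, and let $x\in A_1^\upsilon$; the other side is symmetric. Put $u=t-\theta\cdot w$ and $b=\delta(2+|w^\parallel|)$. Within $B(x,h)$, the strip lies in the slab $\{|\theta\cdot w'-t|\le b\}$.

Let $G$ be the distribution function of $\theta\cdot D_z$. For $u>b$, (6.1) gives

$$\kappa^{-2}\pi^\upsilon_\delta(x)\le1-\frac{G(u-b)}{G(u+b)}\le\log G(u+b)-\log G(u-b).$$

The integral of the right side over $u>b$ telescopes to $-\int_0^{2b}\log G$. This is at most $CbL$, because $G(0)\ge ce^{-L}$. For $u\le b$, use $\pi^\upsilon_\delta\le2$. Since $\kappa^2\bar g\le Ce^{-|w^\parallel|^2/16}$, integration over $w^\parallel$ proves the first bound. The second follows in the same way from $\chi^\upsilon\le\kappa^2\,\mathbb P(|D_z|\ge u)$.

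Finally, $g\nu^{1/2}\le C\bar g\,\sigma(z)$, where $\sigma^2=\min\{1,e^L/(n\lambda)\}$. As $\varphi_x(h)\le C\lambda(z)$,

$$\mathbb E\sigma(\xi)^2\le\mathbb P(e^L>\eta^{-1/2})+C\eta^{1/2}\le C\eta^c .$$

Integrate (6.10) over $z$ and apply the Cauchy–Schwarz inequality. ∎

## 7 PROOFS OF RESULTS OF SECTION 5

Any $M$ linearly independent continuous functionals of $X$ have a bounded joint density. Moreover, $\eta<1$ forces $n\sup_x\varphi_x(h)\ge1$. Hence, for every $M$, for large $n$ and $h\in H_n$,

$$\frac1n\le\sup_x\varphi_x(h)\le C_Mh^M,\qquad \log n\le h^{-1/a}.\tag{7.1}$$

Write $S_\delta=S_\delta^{\upsilon_0}$ and

$$Z_n(\upsilon)=\mathrm{LS}(\upsilon)-\mathrm{LS}(\upsilon_0)=\sum_{j:\,X_j\in A_1^\upsilon\triangle A_1^{\upsilon_0}}J_j,\qquad J_j=\Delta(X_j)^2\pm2\epsilon_j\Delta(X_j),$$

where the sign is $+$ on $A_2^{\upsilon_0}$.

### 7.1 Proof of Theorem 5.1

Take $M_0>1+\alpha$ as in Lemma 7.2. Apply that lemma, Theorem 4.1(i), and Lemma 7.1 with $M=M_0+1$. By (H.8), with probability tending to one, both of the following hold for every $h\in H_n$:

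$$\mathrm{CV}(\upsilon,h)>\mathrm{CV}(\upsilon_0,h)\qquad\text{if }|\upsilon-\upsilon_0|>h^{M_0},$$

$$\big|n\{\mathrm{CV}(\upsilon,h)-\mathrm{CV}(\upsilon_0,h)\}-Z_n(\upsilon)\big|\le o(1)\,(1+n|\upsilon-\upsilon_0|)\qquad\text{otherwise.}\tag{7.2}$$

Here $o(1)$ is deterministic and does not depend on $h$.

By (6.7), $\mathbb EZ_n(\upsilon)\ge cn|\upsilon-\upsilon_0|$. For $|\upsilon-\upsilon_0|\le\delta$, the summands form a VC class. By (6.5), it has an envelope with second moment at most $C\delta$. The maximal inequality for such classes (van der Vaart and Wellner 1996, Theorem 2.14.1) gives

$$\mathbb E\sup_{|\upsilon-\upsilon_0|\le\delta}|Z_n-\mathbb EZ_n|\le C\sqrt{n\delta}.$$

Sum over dyadic shells. With probability at least $1-CR^{-1/2}$, we have $Z_n(\upsilon)\ge cn|\upsilon-\upsilon_0|$ whenever $n|\upsilon-\upsilon_0|\ge R$.

On these events, and for large $n$, all minimizers of $\mathrm{LS}$ and of every $\mathrm{CV}(\cdot,h)$ lie within $R/n$ of $\upsilon_0$. By (7.1), $R/n\le h^{M_0}$. So (7.2) shows that $Z_n$ is within $o(1)$ of its minimum at each minimizer of $\mathrm{CV}(\cdot,h)$. Letting $R\to\infty$ proves the first two assertions.

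For the last assertion, only observations in $S_{C_0R/n}$ can change group, and their number is $O_P(1)$. Since $\Delta$ is continuous and does not vanish on the hyperplane, dominated convergence gives

$$\lim_{u\downarrow0}\ \limsup_n\ n\,\mu\big(S_{C_0R/n}\cap\{|\Delta|\le u\}\big)=0 .$$

So the smallest $|\Delta(X_j)|$ among these observations is bounded away from zero in probability. Given the covariates, each nonempty signed sum of the corresponding $J_j$ has a density bounded by $C/\min|\Delta(X_j)|$.

The values of $Z_n$ at distinct divisions of the sample are therefore separated by a gap that is bounded away from zero in probability. A division within $o(1)$ of the minimum must be the minimizing one. ∎

### 7.2 Proof of Theorem 5.2

By Theorem 5.1, with probability tending to one $t_{\rm CV}$ is the smallest minimizer of $\mathrm{LS}$. The rest is the classical argument (Chan 1993).

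Since $d\mu/d\gamma$ and $\Delta$ are bounded and continuous, the points $n(\Psi X_j-t_0)$, with marks $J_j$, converge on bounded intervals to the marked Poisson process of the statement. The limiting partial sums are almost surely distinct and tend to $+\infty$ on both sides. On a bounded interval, the smallest minimizer is thus an almost surely continuous function of the marked points. The tightness in Theorem 5.1 completes the proof. ∎

### 7.3 Proof of Theorem 5.3

By (6.3) and Lemma 6.3, $\mathbb E\hat\tau\le C\tau$. For the reverse bound, consider the $x$ with $L\le C$, with $n\lambda\ge1$, and with $w$ bounded and within $\tau/2$ of the hyperplane of $\upsilon_1$. They have measure at least $c\tau$. For each of them, (6.1)–(6.3) show that the expected fraction of neighbours on the other side is at least $c$. So $\mathbb E\hat\tau\ge c\tau$.

Apply Lemma 7.1 with $M=\alpha+2$, and sum over $H_n$. With probability tending to one, $\mathrm{CV}$ and $\hat\tau$ are uniformly within $Ch\tau$ of their means. Theorem 4.1 then gives both claims. ∎

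### 7.4 Technical lemmas

Apply the randomized probability transform to $|\epsilon_i|$ given $X_i$. By (H.4), this attaches to each observation a sub-Gaussian variable $B_i\ge1+|\epsilon_i|$ that is independent of $X_i$. Then $B_*=\max_iB_i$ is independent of the covariates, and

$$\mathbb EB_*^4\le C(\log n)^2\le Ch^{-2/a}.\tag{7.3}$$

Both lemmas assume (H.1)–(H.5), (H.7) and (H.8), with $n$ large and $h\in H_n$.

#### 7.4.1 Formulation and proof of Lemma 7.1

**Lemma 7.1.** *For every $M$, with probability at least $1-C_Mh$,*
$$\sup_{\upsilon\in\Upsilon\cup\{\infty\}}|\mathrm{CV}(\upsilon,h)-\mathbb E\,\mathrm{CV}(\upsilon,h)|+|\hat\tau-\mathbb E\hat\tau|\le h^M.$$

*Proof.* Let $M'=M+2+2/a$, and take an $h^{M'}$-net of $\Upsilon$ whose size is polynomial in $1/h$. For $\upsilon$ in the net, put $S=S^\upsilon_{C_0h^{M'}}$ and

$$\Gamma(\upsilon)=\frac1n\sum_j\Big\{\mathbb I_S(X_j)+\frac{N_j(S)}{N_j(S\cup A^\upsilon(X_j))}\Big\}.$$

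By (6.4) and (6.5), $|\mathrm{CV}(\upsilon',h)-\mathrm{CV}(\upsilon,h)|\le CB_*^2\Gamma(\upsilon)$ when $|\upsilon'-\upsilon|\le h^{M'}$. By Lemma 6.3, $\mathbb E\Gamma(\upsilon)\le Ch^{M'}$.

In each of $\mathrm{CV}(\upsilon,h)$, $\Gamma(\upsilon)$ and $\hat\tau$, the $j$th summand depends on the other observations through one weighted mean over $B(X_j,h)$. Let $b_i$ be the total weight that observation $i$ receives in these means. Deleting it changes the statistic by at most $CB_*^2(1+b_i)/n$.

Now $\sum_ib_i\le n$ and $b_i\le N_i(\mathcal X)$. Exponential moments of the binomial law give

$$\mathbb E\max_iN_i(\mathcal X)\le C\big(n\sup_x\varphi_x(h)+\log n\big).$$

By the Efron–Stein inequality (Boucheron et al. 2013, Theorem 3.1), each of the three variances is at most

$$C\,\mathbb EB_*^4\,\Big(\sup_x\varphi_x(h)+\frac{\log n}n\Big).$$

By (7.1) and (7.3), this is smaller than every power of $h$. So with probability at least $1-C_Mh$, all these statistics, including $\mathrm{CV}(\infty,h)$, are within $h^{M'}$ of their means, and $B_*^2\le h^{-1-2/a}$. The lemma follows. ∎

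#### 7.4.2 Formulation and proof of Lemma 7.2

**Lemma 7.2.** *For every sufficiently large $M_0$, with probability at least $1-C\varrho^c$,*
$$\big|n\{\mathrm{CV}(\upsilon,h)-\mathrm{CV}(\upsilon_0,h)\}-Z_n(\upsilon)\big|\le C\varrho^c(1+n|\upsilon-\upsilon_0|)$$
*for all $\upsilon\in\Upsilon$ with $|\upsilon-\upsilon_0|\le h^{M_0}$.*

*Proof.* Write the quantity inside the absolute value as $\sum_jd_j(\upsilon)$, where $d_j$ collects the losses at observation $j$. Put $\delta_1=h^{M_0-1}$, and let $\Upsilon_\delta$ be the set of $\upsilon$ with $A_1^\upsilon\triangle A_1^{\upsilon_0}\subset S_\delta$. By (6.5), it suffices to show that, for all $u>0$,

$$\mathbb P\Big(\max_\delta\frac1{n\delta}\sup_{\Upsilon_\delta}\Big|\sum_jd_j\Big|>u\Big)\le\frac{C\varrho^c}u,\tag{7.4}$$

where $\delta$ runs over the numbers $2^l/n\le\delta_1$, $l\ge0$.

There are up to $C\log n$ such scales, and $\varrho^c\log n$ need not be small. A first-moment bound at each scale is therefore enough only for the smaller terms. Let $M=1+3/a$. Call nonnegative functions $R_\delta$ of the covariates *negligible* if $\mathbb ER_\delta\le Cn\delta h^M$ for all $\delta\le\delta_1$. Then $\mathbb E\sum_\delta B_*^4R_\delta/(n\delta)\le Ch$, so terms bounded by $B_*^4R_\delta$ can be ignored in (7.4).

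*Step 1: regular curves.* Let $\mathcal G$ be the set of $x$ with

$$|w|\le1/h,\qquad e^{L(z)}\le h^{-M_1},\qquad -\log\gamma^\perp(B(z,h/2))\le h^{-M_1}.$$

Choose $M_1$ so that the conditions on $z$ fail with probability at most $Ch^{2M}$. Then (6.10) and the Cauchy–Schwarz inequality give

$$\int_{\mathcal X\setminus\mathcal G}\pi_\delta^{\upsilon_0}\,d\mu\le C\delta h^M.\tag{7.5}$$

Put $\tilde A_s=A_s^{\upsilon_0}\setminus S_{\delta_1}$. Let $\lambda_\pm$ and $k_z^\pm$ correspond to the radii $h_\pm=h\pm3\|\Lambda\|\delta_1/h$. For large $M_0$ we have $\delta_1(2+1/h)\le\tau/4$. There is then $M_2\ge2$, not depending on $M_0$, such that on $\mathcal G$

$$\mu_x(\tilde A_s)\ge ce^{-L}g\lambda\ge h^{M_2}g\lambda,\qquad \mu_x(S_\delta)\le\delta h^{-M_2}g\lambda,\qquad \lambda_+-\lambda_-\le\delta_1h^{-M_2}\lambda.\tag{7.6}$$

The first bound is for the true group $s$ of $x$, and for both groups if $x\in S_{\delta_1}$.

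The first two bounds follow from (6.1) and (6.2). For the third, $\log\lambda$ is concave in the radius, by (F1) and Prékopa's theorem, and $\lambda\le C$. At radius $2h/3$ we have $\lambda\ge ch^p\gamma^\perp(B(z,h/2))$. So the slope of $\log\lambda$ on $[h_-,h_+]$ is at most $Ch^{-1-M_1}$.

From now on, $M_0$ is so large that $\delta_1h^{-4M_2}\le h^M$.

*Step 2: decomposition.* Let $I=\{i:X_i\in S_{\delta_1}\}$ and $\mathcal J=\{j\notin I:X_j\in\mathcal G\}$. Let $\tilde r_s$ be the kernel estimate built from the observations in $\tilde A_s$, and put

$$E_s(x)=|\tilde r_s(x)-r_s(x)|+|\tilde r_s(x)-r_s(x)|^2 .$$

Fix $\upsilon\in\Upsilon_\delta$. There are four kinds of indices $j$.

(a) *$X_j\notin\mathcal G$.* By (6.4),

$$|d_j|\le CB_*^2\Big\{\mathbb I_{S_\delta}(X_j)+\frac{N_j(S_\delta)}{N_j(S_\delta\cup A^{\upsilon_0}(X_j))}\Big\}.$$

The sum of the braces is negligible by (7.5).

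(b) *$X_j\in\mathcal G\cap S_\delta$.* Whichever group $s$ is assigned to $j$, its prediction is within $CB_*N_j(S_{\delta_1})/(1+N_j(\tilde A_s))$ of $\tilde r_s(X_j)$. By (7.6), this fraction has conditional mean at most $C\delta_1h^{-2M_2}$, and $\mu(S_\delta)\le C\delta$. So, up to ignorable terms,

$$|d_j|\le CB_j^2\{E_1(X_j)+E_2(X_j)\}.$$

In the remaining two cases, let $s$ be the true group of $j$, and put $n_j=1+N_j(\tilde A_s)$.

(c) *$X_j\in\mathcal G\cap S_{\delta_1}\setminus S_\delta$.* Here $|d_j|\le CB_*^2N_j(S_\delta)/n_j$. The sum of these fractions has mean at most $Cn\delta_1\delta h^{-2M_2}$, and is negligible.

(d) *$j\in\mathcal J$.* Let $\tilde e_j=\tilde r_s^{(-j)}(X_j)-r(X_j)$, and let $W_{ji}^\upsilon$ be the weights used at $X_j$. Then, also when a denominator vanishes,

$$\hat r_h^{\upsilon,(-j)}(X_j)-r(X_j)=f_j^\upsilon+\Big(1-\sum_{i\in I}W_{ji}^\upsilon\Big)\tilde e_j,\qquad f_j^\upsilon=\sum_{i\in I}W^\upsilon_{ji}\{Y_i-r(X_j)\}.$$

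For $i\in I$ we have $W_{ji}^\upsilon\le C/n_j$. If also $X_i\notin S_\delta$, only the normalization changes, and $|W_{ji}^\upsilon-W_{ji}^{\upsilon_0}|\le CN_j(S_\delta)/n_j^2$. Put

$$T_j=\frac1{n_j}\sum_{i:\,X_i\in B(X_j,h)\cap S_\delta}B_i^2,\qquad R'_j=\frac{N_j(S_\delta)\{N_j(S_{\delta_1})-1\}}{n_j^2},\qquad e_j=B_j|\tilde e_j|+\tilde e_j^2+\frac1{n_j}.$$

Then $|f_j^\upsilon-f_j^{\upsilon_0}|\le C(T_j+B_*R'_j)$, and by (6.4) the total weight on $I$ changes by at most $CN_j(S_\delta)/n_j$. Also $|f_j^\upsilon|$ is bounded both by $CB_*$ and by $Cn_j^{-1}\sum B_i$, summed over the neighbours in $I$. Multiplying these bounds, and separating pairs of equal and of distinct neighbours, we obtain

$$(f_j^\upsilon-f_j^{\upsilon_0})^2+\big|d_j+2\epsilon_j(f_j^\upsilon-f_j^{\upsilon_0})\big|\le CT_je_j+CB_*^2R'_j.\tag{7.7}$$

By (6.3) and (7.6), $\mathbb E(R'_j\mid X_j)\le C\delta\delta_1h^{-4M_2}$. So $\sum_{\mathcal J}R'_j$ is negligible.

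Given the covariates, $T_j$ and $e_j$ are independent. Their means are at most $CN_j(S_\delta)/n_j$ and $C(\omega+n_j^{-1/2})$. On $\mathcal G$, (7.6) gives $\mu_x(S_\delta)/\mu_x(\tilde A_s)\le2\pi^{\upsilon_0}_\delta(x)$. Hence, by (6.3) and Lemma 6.3,

$$\mathbb E\sum_{\mathcal J}T_je_j\le Cn\int\pi_\delta^{\upsilon_0}(\omega+\nu^{1/2})\,d\mu\le Cn\delta\varrho^c.\tag{7.8}$$

*Step 3: the noise term.* Condition on the covariates and on the responses indexed by $I$. The $f_j^\upsilon$ are then fixed. The $\epsilon_j$, $j\in\mathcal J$, remain independent, centred and sub-Gaussian.

If $m_\delta$ observations lie in $S_\delta$, then $\Upsilon_\delta$ induces at most $(m_\delta+1)^{p+1}$ divisions of the sample, by Sauer's lemma. Apply the maximal inequality for finitely many sub-Gaussian variables, then the Cauchy–Schwarz inequality, (7.7) and (7.8). This gives

$$\mathbb E\sup_{\Upsilon_\delta}\Big|\sum_{\mathcal J}\epsilon_j(f_j^\upsilon-f_j^{\upsilon_0})\Big|\le C\big\{n\delta\,\varrho^c\log(2+n\delta)\big\}^{1/2}.$$

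After division by $n\delta=2^l$, these bounds sum to $C\varrho^{c/2}$. So this term satisfies (7.4).

What remains from (b) and (d) is at most $C\sum_{i:X_i\in S_\delta}B_i^2\,\Theta(X_i)$, where

$$\Theta(x)=\mathbb I_{\{|w^\parallel|\le2/h\}}\{E_1(x)+E_2(x)\}+\sum_{j\in\mathcal J}\frac{e_j}{n_j}\,\mathbb I_{\{\|X_j-x\|\le h\}} .$$

The function $\Theta$ depends only on the observations outside $I$. It vanishes when $|w^\parallel|>2/h$.

*Step 4: projection on the hyperplane.* For $i\in I$, let $\bar X_i=X_i-(\theta_0\cdot\Psi X_i-t_0)\Lambda\theta_0$. This point has the same $z$ and $w^\parallel$ as $X_i$. We may discard the $i$ with $|w^\parallel|>2/h$. For the others, $\|X_i-\bar X_i\|\le h_+-h$.

Call a curve *marginal* for $x$ if its distance to $x$ lies in $(h_-,h_+]$. We claim that

$$\Theta(X_i)\le C\{\Theta(\bar X_i)+\omega+B_*^2R''_i\},\tag{7.9}$$

and likewise with $X_i$ and $\bar X_i$ exchanged, where $\sum_{X_i\in S_\delta}R_i''$ is negligible.

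Consider first $E_1+E_2$. The indices with $X_i\notin\mathcal G$ are covered by (7.5). For the others, (H.5) gives

$$|\tilde r_s(X_i)-\tilde r_s(\bar X_i)|\le CB_*\Big\{\frac{\delta_1}{h^2}+\frac{\#\{\text{curves marginal for }X_i\}}{1+N_i(\tilde A_s)}\Big\}.$$

By (7.6), the braces have conditional mean at most $C\delta_1h^{-2M_2}$, which suffices.

In the sum over $\mathcal J$, the $j$th term changes only if $X_i$ is marginal for $X_j$, and $e_j\le CB_*^2$. By (6.3) and (7.6), the expected sum of $1/n_j$ over such pairs with $X_i\in S_\delta$ is at most

$$Cnh^{-M_2}\int\frac{\gamma^\perp(dz)}{\lambda(z)}\int(k_z^+-k_z^-)(d)\int(\mathbb I_{S_\delta}\,g)(w+d)\,dw\,\mathrm dd\ \le\ Cn\delta\,\delta_1h^{-2M_2}.$$

Here $z$ is restricted by the conditions defining $\mathcal G$. This proves (7.9).

For $x\in\mathcal G\cap S_{\delta_1}$, the first bound in (7.6) gives $\mathbb E\{E_s(X_i)\mid X_i=x\}\le C(\omega+\nu^{1/2})$. Combine this with (7.5), Lemma 6.3, (7.8) at $\delta=\delta_1$, and the exchanged form of (7.9). With $\Theta_i=B_i^2\{\Theta(\bar X_i)+\omega\}$, we get

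$$\mathbb E\sum_{i\in I}\Theta_i\le Cn\delta_1\varrho^c.\tag{7.10}$$

*Step 5: all scales at once.* Let $\mathcal F$ be generated by $I$, the observations outside $I$, all the $B_i$, and the $\bar X_i$ for $i\in I$. The $\Theta_i$ are $\mathcal F$-measurable.

Given $\mathcal F$, the variables $V_i=V^{\upsilon_0}(X_i)$ of the retained indices are independent. By (H.1), they have densities at most $C/\delta_1$. Their probability transforms $U_i$ are therefore independent and uniform, and $V_i\le\delta$ implies $U_i\le C\delta/\delta_1$.

The process $v\mapsto v^{-1}\sum_i\Theta_i\mathbb I_{\{U_i\le v\}}$ is a nonnegative reverse martingale on $(0,1]$, with mean $\sum_i\Theta_i$. Doob's inequality gives a weighted form of the bound of Daniels (1945):

$$\mathbb P\Big(\sup_{\delta\le\delta_1}\frac1{n\delta}\sum_{i:\,V_i\le\delta}\Theta_i>u\ \Big|\ \mathcal F\Big)\le\frac{C\sum_i\Theta_i}{u\,n\delta_1}.$$

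Taking expectations and using (7.9) and (7.10) proves (7.4). ∎

## REFERENCES

Borell, C. (1974), "Convex measures on locally convex spaces," *Arkiv för Matematik*, 12, 239–252.

Boucheron, S., Lugosi, G., and Massart, P. (2013), *Concentration Inequalities*, Oxford: Oxford University Press.

Chan, K. S. (1993), "Consistency and limiting distribution of the least squares estimator of a threshold autoregressive model," *Annals of Statistics*, 21, 520–533.

Daniels, H. E. (1945), "The statistical theory of the strength of bundles of threads. I," *Proceedings of the Royal Society A*, 183, 405–435.

Dereich, S., and Lifshits, M. A. (2005), "Probabilities of randomly centered small balls and quantization in Banach spaces," *Annals of Probability*, 33, 1397–1421.

Ferraty, F., Martínez-Calvo, A., and Vieu, P. (n.d.), "Theoretical advances for cross-validation procedures in structural analysis of functional data," technical report.

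Ferraty, F., and Vieu, P. (2006), *Nonparametric Functional Data Analysis*, New York: Springer.

Gijbels, I., Hall, P., and Kneip, A. (1999), "On the estimation of jump points in smooth curves," *Annals of the Institute of Statistical Mathematics*, 51, 231–251.

Goia, A., and Vieu, P. (2015), "A partitioned single functional index model," *Computational Statistics*, 30, 673–692.

Györfi, L., Pestov, V. G., Walk, H., and Weiss, R. (2026), "On k-nearest-neighbor regression in metric spaces," arXiv:2610.41896.

Härdle, W., and Marron, J. S. (1985), "Optimal bandwidth selection in nonparametric regression function estimation," *Annals of Statistics*, 13, 1465–1481.

Henderson, D. J., Parmeter, C. F., and Su, L. (2017), "Nonparametric threshold regression: estimation and inference," working paper.

Li, W. V., and Shao, Q.-M. (2001), "Gaussian processes: inequalities, small ball probabilities and applications," *Handbook of Statistics*, 19, 533–597.

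Loader, C. R. (1996), "Change point estimation using nonparametric regression," *Annals of Statistics*, 24, 1667–1678.

Mas, A. (2012), "Lower bound in regression for functional data by representation of small ball probabilities," *Electronic Journal of Statistics*, 6, 1745–1778.

Pisier, G. (1986), "Probabilistic methods in the geometry of Banach spaces," *Lecture Notes in Mathematics*, 1206, 167–241.

Preiss, D., Riss, E., and Tišer, J. (2021), "A set of positive Gaussian measure with uniformly zero density everywhere," *Journal of the European Mathematical Society*, 23, 2439–2466.

Stone, C. J. (1977), "Consistent nonparametric regression," *Annals of Statistics*, 5, 595–620.

van der Vaart, A. W., and Wellner, J. A. (1996), *Weak Convergence and Empirical Processes*, New York: Springer.

Yu, P., and Phillips, P. C. B. (2018), "Threshold regression with endogeneity," *Journal of Econometrics*, 203, 50–68.
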